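# Neural Networks With Resilient Computational Graphs Are Universal Below Dimension Four and Not Above

Claude

*Autonomous unpublished manuscript*

## Abstract

Rauchwerger, Jegelka and Levie showed that strongly dense ReLU networks are not universal approximators of Lipschitz functions. Their notion of denseness uses a weight bound to ensure that no neuron relies on a small part of its inputs. We keep this property and drop the weight bound: we allow arbitrary widths and weights, and ask that the error grow by at most $C\delta^\beta$ when every neuron loses an adversarial $\delta$-fraction of its incoming connections. We prove that the optimal exponent compatible with universal approximation of Lipschitz functions on $[0,1]^d$ at fixed depth is $\min\{1,4/d\}$. In particular, the linear degradation enjoyed by strongly dense networks is compatible with universality for $d\le3$, and incompatible with it for $d\ge5$. The negative result follows from a compression theorem that makes no assumption on the weights. The positive result stores the target function in a locally decodable code.

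## 1 Introduction

Wide neural networks are often said to compute collectively, with no small group of connections being essential. Rauchwerger, Jegelka and Levie [15] model this by *strongly dense* networks, in which each neuron averages the previous layer with weights bounded by a constant $B$. They apply the weak regularity lemma to the computational kernel and compress every such network to bounded width. They conclude that depth-$L$ strongly dense networks cannot approximate all Lipschitz functions once the input dimension exceeds a threshold of order $L^2(2B)^{2L}$.

Their definition imposes two things at once. It makes the computation collective, since cutting a $\delta$-fraction of the inputs of every neuron moves the output by $O(\delta)$. It also bounds the norm of every layer. The norm bound alone rules out universality, even for univariate functions (see [13] and Section 2), so it hides whatever effect collectivity has. We therefore ask: **Is collective computation, by itself, an obstacle to universality?**

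Existing results do not decide this. El Mhamdi and Guerraoui [4] bound the damage caused by failed neurons and synapses in terms of the weight magnitudes. Arora et al. [1] and Wei and Ma [20] derive generalization bounds from stability to internal perturbations, but their bounds also involve norms or covering numbers of the layers. Independent random failures are compatible with universal approximation [11, 21]. The literature on fault-tolerant circuits [6, 17, 19] mainly concerns the cost of protecting a given circuit. We consider adversarial failures and place no limit on width or weights, so there is neither a norm nor a parameter count from which to start.

**Contributions.** The answer depends on the input dimension, and it changes at dimension four.

1. We determine the optimal degradation exponent, $\min\{1,4/d\}$, in every dimension (Theorem 4). For $d\le3$, networks of depth 14 are universal with linear degradation. For $d\ge5$, a generic Lipschitz function admits no such approximation at any fixed depth. We do not decide whether the optimal exponent is attained when $d\ge4$.
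2. We compress *every* ReLU network to a network of trimmed means of width $\widetilde O(\delta^{-2})$. On each input, with high probability, the compressed network reproduces exactly an output of the original network with a $\delta$-fraction of its connections cut (Theorem 2). The width depends on neither the weights nor the input dimension, and only logarithmically on the depth.
3. We show that networks tolerating such damage shatter at most $\widetilde O(L^2\delta^{-4})$ points, and that the exponent 4 is optimal (Theorem 3).

## 2 Preliminaries

**Networks.** Write $\sigma=\mathrm{ReLU}$. A network $\Theta$ of depth $L$ has widths $n_0=d,n_1,\dots,n_{L-1},n_L=1$. It computes $h^{(0)}=x$ and

$$h^{(\ell)}_i=\sigma\Big(b^{(\ell)}_i+\frac1{n_{\ell-1}}\sum_{j}W^{(\ell)}_{ij}h^{(\ell-1)}_j\Big),$$

with $\sigma$ omitted for $\ell=L$. The widths and the real parameters are arbitrary. Up to a normalizing factor $L+2$, the $B$-strongly dense networks of [15] are those with all parameters in $[-B,B]$.

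**Lesions.** A *$\delta$-lesion* is a family $M$ of matrices $M^{(\ell)}\in[0,1]^{n_\ell\times n_{\ell-1}}$ in which every row has mean at least $1-\delta$. The lesioned network $\Theta^M$ has weights $M^{(\ell)}_{ij}W^{(\ell)}_{ij}$ and the same biases. Limiting the damage at each vertex follows the notion of local resilience of graphs [18].

Fractional entries arise naturally from the computational kernel of [15]. There each neuron is an interval, and $M_{ij}$ is the proportion of the interval of $j$ that remains connected to $i$. Equivalently, a lesion with rational entries is an actual deletion of edges after each neuron has been split into copies.

**Resilient Approximation.** Let $\mathrm{Lip}(d)$ be the set of functions $[0,1]^d\to[-1,1]$ that are 1-Lipschitz for the $\ell_\infty$ norm. It is convex, and complete in the uniform metric.

**Definition 1.** For $C\ge1$ and $\beta>0$, let $\mathcal R(L,C,\beta)$ be the set of $f\in\mathrm{Lip}(d)$ such that, for every $\epsilon>0$, some depth-$L$ network $\Theta$ satisfies

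$$\|\Theta^M-f\|_\infty\le\epsilon+C\delta^\beta\qquad\text{for all }\delta\in[0,1]\text{ and all }\delta\text{-lesions }M.\tag{1}$$

One network must handle all levels of damage, and $C$ may not depend on $\epsilon$.

**Relation to Strong Denseness.** Suppose all parameters lie in $[-B,B]$, with $B\ge1$. By induction, the activations in layer $\ell$ are bounded by $(2B)^\ell$, and a $\delta$-lesion changes them by at most $(2B)^\ell\delta$. Hence every $f\in\mathrm{Lip}(d)$ that such networks approximate lies in $\mathcal R(L,(2B)^L,1)$.

The weight bound also has a second consequence. Since $\sigma(u-v)=\max\{u,v\}-v$, these networks are differences of convex functions whose Lipschitz constants are bounded in terms of $B$ and $L$. So are their uniform limits. Thus they are not universal even for $d=1$, and any positive result must use unbounded weights.

**Resilient Shattering.** Points $x_1,\dots,x_N\in\mathbb R^d$ are *$\delta$-resiliently shattered at depth $L$* if there are thresholds $\theta_1,\dots,\theta_N$ with the following property. For each $y\in\{0,1\}^N$, some depth-$L$ network satisfies $\mathbb 1[\Theta^M(x_i)>\theta_i]=y_i$ for all $i$ and all $\delta$-lesions $M$.

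## 3 Deep Neural Networks as Fault-Tolerant Tables

The main component of our construction looks up one bit in a large table while its connections are being cut. The proof is in Appendix A.

**Populations.** As in von Neumann's multiplexing [19], we work with groups of neurons. A *population* $P$ is a set of neurons in one layer with identical incoming weights and biases. Its *mass* $\mu(P)$ is the fraction of the layer that it occupies. Finitely many rational masses with sum at most 1 in each layer can be realized by choosing a suitable common width and padding with idle neurons.

A lesion may treat the members of $P$ differently, and $\langle P\rangle$ denotes their mean activation. A neuron of the next layer *reads* $b+\sum_Pc_P\langle P\rangle$ if it has bias $b$ and weight $c_P/\mu(P)$ on each member of $P$. The *gain* of this read is $\max_P|c_P|/\mu(P)$.

**Shifted Grids.** For an integer $K\ge1$, put $\gamma=1/((4d+2)K)$. Each *shift* $s\in\{0,\dots,2d\}$ has cut points $t_{s,k}=k/K+2s\gamma$ for $0\le k<K$. Define $\mathrm{cell}_s(x)\in\{0,\dots,K\}^d$ by

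$$\mathrm{cell}_s(x)_i=\#\{k:t_{s,k}<x_i\}.$$

Each cell has diameter at most $1/K$. The shift $s$ is *safe* for $x$ if no coordinate of $x$ lies in one of the intervals $(t_{s,k},t_{s,k}+2\gamma)$. These intervals are disjoint as $(s,k)$ varies, so at least $d+1$ of the $2d+1$ shifts are safe for each $x$.

**Theorem 1 (Resilient Lookup).** *Let $\tau>\max\{d/4,1/2\}$. There is a constant $c=c(d,\tau)\in(0,1/4]$ and, for every positive integer $K_*$, a choice of the first two hidden layers, called the ruler, such that the following holds.*

*Let $(4d+2)K$ divide $K_*$, let $s$ be a shift, let $T:\{0,\dots,K\}^d\to\{0,1\}$, and let $p\in(0,1]$ be rational. There is a module of mass $p$ in each of layers $3,\dots,8$ that reads only from the ruler and from itself, and ends in a single population. For every $x\in[0,1]^d$ and every $\delta$-lesion, all members of this population take values in $[0,1]$. They all equal $T(\mathrm{cell}_s(x))$ if $s$ is safe for $x$ and*

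$$\delta\le c\min\{K^{-1},\,pK^{-\tau}\}.\tag{2}$$

The exponent $d/4$ comes from two square roots. We arrange the table as a $V\times V$ array with $V\approx K^{d/2}$. A neuron can read an arbitrary bounded function of the row index, or of the column index, with gain $O(\sqrt V)$. One layer can therefore hold a noisy encoding of the entire relevant row.

To extract the desired entry, we use a Reed–Muller code and decode it along lines [3]. The lines must pass through a point that depends on the input. In the Fourier basis this translation is just a change of signs, and Parseval's identity controls the noise on the way back.

## 4 Model Compression

With unbounded weights, a random sample of a layer can miss a few enormous signals, or include one and overweight it. The sample mean is then useless. We trim the sample instead, and let a lesion account for the resulting discrepancy. The proof is in Appendix B.

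**Trimmed Networks.** For $z\in\mathbb R^m$, delete the $r$ largest positive entries and the $r$ most negative entries, or all entries of a sign if there are fewer than $r$. Let $\mathrm{trim}_r(z)$ be the sum of the remaining entries divided by $m$.

Given $\Theta$, draw independent uniform indices $j^\ell_1,\dots,j^\ell_m\in[n_\ell]$ for each $\ell=0,\dots,L-1$. Put $\tilde h^{(0)}=x$, and for *every* neuron $i$ define

$$\tilde h^{(\ell)}_i=\sigma\Big(b_i^{(\ell)}+\mathrm{trim}_r\big((W^{(\ell)}_{ij}\tilde h^{(\ell-1)}_{j})_{j=j^{\ell-1}_1,\dots,j^{\ell-1}_m}\big)\Big),$$

again without $\sigma$ for $\ell=L$. The output $\widetilde\Theta(x)$ involves only sampled neurons, so it is computed by a *trimmed network* of width $m$.

**Theorem 2 (Compression Without Weight Bounds).** *Let $\delta,\rho\in(0,1]$, and set*

$$k=\lceil5/\delta\rceil,\qquad r=\lceil2k\ln(4Lk/\rho)\rceil,\qquad m=kr.$$

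*For every depth-$L$ network $\Theta$ and every input $x$, with probability at least $1-\rho$ there is a $\delta$-lesion $M$ such that $\Theta^M(x)=\widetilde\Theta(x)$.*

**Why Errors Do Not Accumulate.** Subsampling a weighted vote is the classical argument of Schapire et al. [16], and trimming is a standard remedy for heavy tails [10]. The idea of using internal perturbations to make one network imitate another is due to Wei and Ma [20]. What is new here is that a lesion can reproduce a trimmed sample mean exactly, whatever the sizes of the signals. No error is left for later layers to amplify.

## 5 Implications for Approximation

We now combine the two preceding sections. The proofs are in Appendix C.

**The Capacity of Resilient Networks.** A trimmed network of width $\widetilde O(\delta^{-2})$ has $\widetilde O(L\delta^{-4})$ parameters. Theorem 1 shows that resilient networks can store almost this many bits.

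**Theorem 3 (Resilient Capacity).** *If $N$ points are $\delta$-resiliently shattered at depth $L$, then*

$$N=O\big(L^2\delta^{-4}\log^3(2L/\delta)\big),$$

*with an absolute implied constant. Conversely, for each fixed $d\ge4$, some set of $\delta^{-4+o(1)}$ points in $[0,1]^d$ is $\delta$-resiliently shattered at depth 9, as $\delta\to0$.*

**The Critical Dimension.** Specifying a Lipschitz function to accuracy $\delta^\beta$ takes about $\delta^{-\beta d}$ bits. Our main result says that comparing this with $\delta^{-4}$ gives the true threshold.

**Theorem 4 (Universality of Resilient Networks).** *Let $d\ge1$ and $\beta>0$.*

1. *If $\beta\le1$ and $\beta<4/d$, then $\mathcal R(14,C,\beta)=\mathrm{Lip}(d)$ for some $C=C(d,\beta)$.*
2. *If $\beta>\min\{1,4/d\}$, then $\bigcup_{L,C}\mathcal R(L,C,\beta)$ is meagre in $\mathrm{Lip}(d)$. In particular, some Lipschitz function lies outside all of these classes.*

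For $\beta=1$, this gives universality when $d\le3$ and non-universality when $d\ge5$. Letting the depth grow as $\epsilon\to0$ is costly: for $\beta>4/d$ and fixed $C$, achieving (1) for all of $\mathrm{Lip}(d)$ requires

$$L\ge\epsilon^{-(d-4/\beta)/2+o(1)}.\tag{3}$$

**Overview of the Construction.** For part 1, we store $f$ at every dyadic accuracy and give the finer scales smaller masses. A lesion may destroy the fine scales, but their total contribution is small.

The delicate point is that a lesion also perturbs the input by $O(\delta)$, and may do so differently at each scale. Adding up these errors would give $\delta\log(1/\delta)$. We avoid this by having scale $j$ report $2^jf(x)$ modulo 20 and unwrapping consecutive reports, so that their errors telescope. Such unwrapping is familiar from phase estimation [9], and modular codes were used for fault-tolerant networks in [22].

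## 6 Conclusion

The two ingredients of strong denseness have different effects. Bounded weights prevent universality in every dimension. Collective computation, in the sense of linear degradation under lesions, prevents it from dimension five onward and permits it up to dimension three. The endpoint $\beta=4/d$ for $d\ge4$ remains open, including linear degradation in dimension four. We have also made no attempt to minimize the depth or the width of the construction.

## A Proof of Deep Neural Networks as Fault-Tolerant Tables

We first record how a lesion affects a single neuron. A *NOR gate* on a set $S$ of neurons has bias 1, a common weight $-\Lambda<0$ on $S$, and weight 0 elsewhere.

**Lemma 1.** *Fix an input and a $\delta$-lesion, and let $h_j$ be the resulting activations of a hidden layer.*

*(a) Suppose a neuron reads $b+\sum_Pc_P\langle P\rangle$ with gain at most $G$. For any reference values $y_j\in[-A,A]$, its pre-activation differs from $b+\sum_Pc_P\operatorname{avg}_{j\in P}y_j$ by at most*

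$$\delta GA+\sum_P|c_P|\operatorname{avg}_{j\in P}|h_j-y_j|.$$

*(b) A NOR gate on $S$ takes values in $[0,1]$. It equals 1 if all neurons of $S$ vanish. It equals 0 if $S$ contains a set of mass at least $\mu$ with activations at least $\alpha>0$, provided that $\delta\le\mu/2$ and $\Lambda\ge2/(\mu\alpha)$.*

*Proof.* For (a), write $M_{ij}h_j-y_j=M_{ij}(h_j-y_j)-(1-M_{ij})y_j$ and sum against the weights. For (b), the first two claims hold because activations are nonnegative. In the last case, the pre-activation is at most $1-\Lambda(\mu-\delta)\alpha\le0$. ∎

When we apply (a) without naming reference values, we take $y_j=h_j$. The weight $\Lambda$ of each gate is always chosen large enough for the stated $\mu$ and $\alpha$.

**Lemma 2.** *Let $\Omega=\{0,\dots,w-1\}^d$ and $V=w^d$. Let $S_1,\dots,S_d$ be independent uniformly random subsets of $\{0,\dots,w-1\}$, and let $S$ be their product. Every $F:\Omega\to[-1,1]$ can be written as*

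$$F=\mathbb E\big[A(S_1,\dots,S_d)\,\mathbb 1_S\big]\qquad\text{with }|A|\le6^d\sqrt V.$$

*Proof.* For $z\in\mathbb R^\Omega$, let $Z=\sum_az_a\prod_i\varepsilon_i(a_i)$, where the $\varepsilon_i(u)$ are independent uniform signs. Then $\mathbb EZ^2=\|z\|_2^2$. Bonami's lemma [14, Chapter 9] states that $\mathbb EZ^4\le9^d(\mathbb EZ^2)^2$ for multilinear polynomials of degree at most $d$ in independent uniform signs. Hölder's inequality then gives $\mathbb E|Z|\ge3^{-d}\|z\|_2$.

Expanding $\varepsilon_i=\mathbb 1_{\{\varepsilon_i=1\}}-\mathbb 1_{\{\varepsilon_i=-1\}}$ writes $Z$ as a signed sum of $2^d$ variables, each distributed as $z\cdot\mathbb 1_S$. Hence

$$\mathbb E|z\cdot\mathbb 1_S|\ge6^{-d}\|z\|_2\ge6^{-d}V^{-1/2}\|z\|_1.$$

The left side is the support function of the compact convex set $\{\mathbb E[A\mathbb 1_S]:|A|\le1\}$. That set therefore contains the cube of radius $6^{-d}V^{-1/2}$. ∎

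**Proof of Theorem 1.** The last population will consist of NOR gates, so its values always lie in $[0,1]$. For the remaining claim, assume that $s$ is safe for $x$ and that (2) holds. Let $w=\lceil\sqrt{K+1}\rceil\le2\sqrt K$ and $V=w^d$. For $c$ small enough, (2) gives

$$\delta\le\gamma/(4d),\qquad\delta\le p/(4dw).$$

Write $\mathrm{cell}_s(x)=wa+a'$ with $a,a'\in\Omega$. Extending the table arbitrarily, we regard it as a function $T(a,a')$ on $\Omega\times\Omega$.

**The Ruler (Layers 1 and 2).** For $i\in[d]$ and $t\in\{0,1/K_*,\dots,1-1/K_*\}$, each of these layers has a population $(i,t)$ of mass $1/(dK_*)$. In layer 1 it computes $\sigma(x_i-t)$. Under the lesion, each of its members sees a number in $[x_i-d\delta,x_i]$ in place of $x_i$. In layer 2 it consists of NOR gates, with $\Lambda=16dK_*^2$, on the first-layer populations $(i,t')$ with $t'\ge t$.

These gates equal 1 if $x_i\le t$. If $x_i\ge t+\gamma$, then the populations with $t'\in[t,t+\gamma/2)$ have total mass at least $\gamma/(2d)$ and activations at least $\gamma/4$. Since $\gamma\ge1/K_*$, Lemma 1(b) shows that the gates equal 0.

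The second-layer populations $(i,t)$ with $t\in[t_{s,k},t_{s,k}+\gamma)$ form a *window* of mass $\gamma/d$. The windows are disjoint. Since $s$ is safe, every neuron in this window equals $\mathbb 1[x_i\le t_{s,k}]$, which is $\mathbb 1[\mathrm{cell}_s(x)_i\le k]$.

**Digits (Layer 3).** Let $I$ be one of the $2dw$ indicators $\mathbb 1[a_i=u]$ and $\mathbb 1[a_i'=u]$. It is a Boolean function of $\mathrm{cell}_s(x)_i$, so it equals a constant plus a combination of window means with coefficients in $\{-1,0,1\}$. Give it a population of mass $p/(2dw)$ that reads $2I-1$. The gain is at most $2d/\gamma$, so the error is at most $1/2$. All members therefore vanish if $I=0$, and all are at least $1/2$ if $I=1$.

**Boxes (Layer 4).** For each tuple $(S_1,\dots,S_d)$, take a population of NOR gates on the digit populations for $a_i=u$ with $i\in[d]$ and $u\notin S_i$. By Lemma 1(b), every member equals $\mathbb 1_S(a)$ exactly. Do the same for $a'$, and give all $2\cdot2^{dw}$ populations equal shares of the mass $p$.

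By Lemmas 2 and 1(a), a neuron of layer 5 can now read $F(a)+F'(a')$, for any $F,F':\Omega\to[-1,1]$, with error at most

$$e=2\cdot6^d\sqrt V\,\delta/p.$$

For $c$ small enough, $e\le1$.

**The Code.** Fix a positive integer $\nu$ with $d/4+3d/(2\nu)\le\tau$. Let $k_0=\lceil V^{1/\nu}\rceil$, let $q$ be the least power of two exceeding $\nu k_0$, and put $Q=q^\nu$. Then $q\le4\nu V^{1/\nu}$ and $Q\le(4\nu)^\nu V$.

Identify the column indices $a'$ with distinct points of $H^\nu$, where $H\subset\mathbb F_q$ has $k_0$ elements. For each row $a$, interpolation gives a polynomial $R_a$ on $\mathbb F_q^\nu$, of degree less than $k_0$ in each variable, with $R_a(a')=T(a,a')$. Its total degree is at most $q-2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. As the characteristic is two, this gives

$$T(a,a')=\sum_{\xi\in\mathbb F_q^*}R_a(a'+\xi v)\qquad\text{for all }v\in\mathbb F_q^\nu.$$

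Choose an additive map $\pi:\mathbb F_q\to\mathbb F_2$ with $\pi(1)=1$. Put $g_a(z)=0$ if $\pi(R_a(z))=0$, and let $g_a(z)\in\{-1,1\}$ otherwise. For any choice of these signs, the integer

$$Y_v=\sum_{\xi\ne0}g_a(a'+\xi v)\quad\text{satisfies}\quad|Y_v|<q,\qquad Y_v\equiv T(a,a')\pmod2.\tag{4}$$

The $Q$ additive characters $\chi$ of $\mathbb F_q^\nu$ take values in $\{-1,1\}$. Put $\lambda=\sqrt{2\ln(4Q)}$ and

$$X_\chi(a)=\frac1{\lambda\sqrt Q}\sum_zg_a(z)\chi(z).$$

With random signs, Hoeffding's inequality [8] gives $\Pr[|X_\chi(a)|>1]\le2\exp(-\lambda^2/2)=1/(2Q)$. For each row we may therefore fix the signs so that $|X_\chi(a)|\le1$ for all $\chi$. Fourier inversion gives

$$Y_v=\frac\lambda{\sqrt Q}\sum_{\xi\ne0}\sum_\chi X_\chi(a)\chi(a')\chi(\xi v).\tag{5}$$

**Translation (Layer 5).** For each $\chi$, take two populations $P_\chi^\pm$ of mass $p/(2Q)$ that read $\pm(X_\chi(a)+\chi(a'))$. Their activations are at most 3. Since $|X+\varepsilon|=1+X\varepsilon$ whenever $|X|\le1$ and $\varepsilon=\pm1$,

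$$U_\chi:=\langle P^+_\chi\rangle+\langle P^-_\chi\rangle-1=X_\chi(a)\chi(a')+e_\chi,\qquad|e_\chi|\le2e.$$

**Line Sums (Layer 6).** Let $\widehat Y_v$ be the right side of (5) with $U_\chi$ in place of $X_\chi(a)\chi(a')$. For $\xi\ne0$, the map $v\mapsto\xi v$ is a bijection, so Parseval's identity gives

$$\mathbb E_v\Big|\frac\lambda{\sqrt Q}\sum_\chi e_\chi\chi(\xi v)\Big|^2=\frac{\lambda^2}Q\sum_\chi e_\chi^2\le4\lambda^2e^2.$$

Hence $\mathbb E_v|\widehat Y_v-Y_v|\le2q\lambda e$.

For each $v$ and each integer $-q\le k<q$, take a population $P_{v,k}$ of mass $p/(2qQ)$ that reads $\widehat Y_v-k$. The gain is at most $2q\lambda\sqrt Q/p$. Every member is therefore within $|\widehat Y_v-Y_v|+e'$ of $\sigma(Y_v-k)$, where

$$e'=6q\lambda\sqrt Q\,\delta/p.$$

**Parity (Layers 7 and 8).** On $[-q,q]$ we have $\operatorname{dist}(z,2\mathbb Z)=\sum_{k=-q}^{q-1}\alpha_k\sigma(z-k)$, where $\alpha_{-q}=1$ and $\alpha_k=2(-1)^k$ otherwise. Layer 7 has one population of mass $p$, which reads

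$$\tfrac12-\mathbb E_v\sum_k\alpha_k\langle P_{v,k}\rangle$$

with gain at most $4q/p$. Apply Lemma 1(a) with the reference values $\sigma(Y_v-k)\in[0,2q]$. By (4), every pre-activation differs from $\frac12-T(a,a')$ by at most

$$8q^2\delta/p+4q(2q\lambda e+e')=O_{d,\nu}\big(V^{1/2+3/\nu}\delta/p\big)=O_{d,\tau}\big(K^\tau\delta/p\big).$$

This is at most $1/4$ for $c$ small enough. So all members vanish if $T(a,a')=1$, and all are at least $1/4$ otherwise. Layer 8 is a population of mass $p$ of NOR gates on this population, and each of them equals $T(a,a')$. ∎

## B Proof of Model Compression

We use the Dvoretzky–Kiefer–Wolfowitz inequality [5, 12]: for $m$ independent samples from any law on $\mathbb R$, the empirical and true distribution functions differ by more than $t$ in supremum norm with probability at most $2\exp(-2mt^2)$.

**Proof of Theorem 2.** Put $\kappa=r/m=1/k$. For neuron $i$ of layer $\ell\ge1$, consider its signals

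$$z_j=W^{(\ell)}_{ij}\tilde h_j^{(\ell-1)},\qquad j\in[n_{\ell-1}].$$

Call the neuron *bad* if the distribution function of its $m$ sampled signals differs somewhere by more than $\kappa/2$ from that of all its signals. All other neurons, including the inputs, are *good*.

The signals depend only on the samples from layers below $\ell-1$, so they are independent of the sample from layer $\ell-1$. Each neuron is therefore bad with probability at most $2\exp(-r/(2k))$. By Markov's inequality, with probability at least

$$1-4Lk\exp(-r/(2k))\ge1-\rho,$$

at most a $\kappa/2$ fraction of each layer is bad. On this event the output neuron is good. We construct $M$ layer by layer so that every good neuron takes its value $\tilde h$ in $\Theta^M$. The rows of bad neurons are left intact.

Let $i$ be good. First cut all its edges from bad neurons. By induction, it now receives $z'_j=z_j\mathbb 1[j\text{ is good}]$. For $t>0$, let $G(t)$ be the fraction of all $j$ with $z_j'>t$, and let $\widehat G(t)$ be the fraction of sampled $j$ with $z_j>t$. Then $|G-\widehat G|\le\kappa$, so

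$$(G-2\kappa)_+\le(\widehat G-\kappa)_+\le G.\tag{6}$$

The positive entries contribute exactly $\int_0^\infty(\widehat G(t)-\kappa)_+\,dt$ to the trimmed mean.

Now cut the positive signals of neuron $i$ in decreasing order, until mass $u$ has been cut or none remain. The last edge may be cut partially. The surviving positive signals contribute $\int_0^\infty(G(t)-u)_+\,dt$ to the pre-activation. This is continuous in $u$, so by (6) it equals the trimmed contribution for some $u\in[0,2\kappa]$. Treat the negative signals in the same way.

Neuron $i$ now takes the value $\tilde h_i^{(\ell)}$. The total mass cut from its row is at most $\kappa/2+4\kappa\le\delta$, which completes the induction. ∎

## C Proofs of the Implications for Approximation

### C.1 The Capacity of Resilient Networks

We use Warren's theorem in the form given in [7]: if $s\ge n$, then $s$ polynomials of degree at most $D$ in $n$ real variables realize at most $(8\mathrm eDs/n)^n$ sign vectors in $\{-1,0,1\}^s$. In particular, they realize at most $(8\mathrm eDs)^n$ for every $s\ge1$.

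**Proof of Theorem 3.** Let $\Theta_y$ witness the labeling $y$, and compress it by Theorem 2 with $\rho=1/16$. The expected fraction of points that $\widetilde\Theta_y$ mislabels is at most $1/16$.

The sample of input coordinates has the same law for every $y$. Fix it so that the bound $1/16$ still holds on average over $y$ and the hidden-layer samples. Then choose the best hidden-layer samples for each $y$. By Markov's inequality, at least half of all labelings are now realized with at most $N/8$ errors.

These trimmed networks share one architecture, with $n\le2Lm^2$ real parameters. Let $\Pi$ be the number of labelings that this architecture realizes. A Hamming ball of radius $N/8$ has at most $2^{0.55N}$ elements, so

$$\Pi\ge2^{0.45N-1}.$$

We bound $\Pi$ by partitioning the parameter space layer by layer, as in [2]. Consider a region on which the activations of layer $\ell-1$, at all $N$ points, are polynomials of degree at most $\ell-1$ in the parameters. The signals entering layer $\ell$ then have degree at most $\ell$.

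Fix the signs of these signals, and of the pairwise differences of signals entering the same neuron at the same point. This involves at most $Nm^3$ polynomials and determines which signals are trimmed. Every pre-activation thus becomes a polynomial of degree at most $\ell$. Next fix the signs of these at most $Nm$ pre-activations, after subtracting $\theta_i$ when $\ell=L$. This makes the activations polynomial, and for $\ell=L$ it determines the labeling.

Each of the $2L$ refinements splits a region into at most $(8\mathrm eLNm^3)^n$ parts. Therefore

$$0.45N-1\le4L^2m^2\log_2(8\mathrm eLNm^3).$$

This gives $N=O(L^2m^2\log(2Lm))$, and the upper bound follows from $m=O(\delta^{-2}\log(2L/\delta))$.

For the converse, let $d\ge4$ and $\tau>d/4$. Apply Theorem 1 with $p=1$, $s=0$ and $K=\lfloor(c/\delta)^{1/\tau}\rfloor$. The $(K+1)^d$ points of $\{0,1/K,\dots,1\}^d$ lie in distinct cells, and the shift is safe for all of them. An output neuron reads the last population with error at most $\delta<1/2$. These points are therefore resiliently shattered at depth 9, with thresholds $1/2$. Letting $\tau$ approach $d/4$ completes the proof. ∎

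### C.2 Non-Universality

**Proof of Theorem 4, part 2, and of (3).** First let $\beta>1$ and $f\in\mathcal R(L,C,\beta)$. Multiplying all output weights by $1-\delta$ is a $\delta$-lesion, and it multiplies $\Theta(x)-\Theta(x')$ by $1-\delta$. Hence

$$\delta|f(x)-f(x')|\le4\epsilon+2C\delta^\beta.$$

Letting $\epsilon\to0$ and then $\delta\to0$ shows that $f$ is constant. The constants are nowhere dense in $\mathrm{Lip}(d)$.

Now let $\beta>4/d$. The set $\mathcal R(L,C,\beta)$ is closed by its definition. Suppose that it has an interior point $f_0$ relative to $\mathrm{Lip}(d)$. Then it contains $(1-\lambda)f_0+\lambda\,\mathrm{Lip}(d)$ for some $\lambda\in(0,1]$.

Enumerate the grid $\{0,1/K,\dots,1\}^d$ as $x_1,\dots,x_N$. For $y\in\{0,1\}^N$, the function

$$g_y(x)=\max_i\,y_i\,\sigma\big(1/K-\|x-x_i\|_\infty\big)$$

lies in $\mathrm{Lip}(d)$ and satisfies $g_y(x_i)=y_i/K$. Apply (1) to $(1-\lambda)f_0+\lambda g_y$ with $\epsilon=C\delta^\beta=\lambda/(5K)$. This shows that the grid is $\delta$-resiliently shattered, with thresholds $(1-\lambda)f_0(x_i)+\lambda/(2K)$. By Theorem 3,

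$$K^d=O_{C,\lambda,\beta}\big(L^2K^{4/\beta}\log^3(2LK)\big),$$

which fails for large $K$. So $\mathcal R(L,C,\beta)$ is nowhere dense. The union may be taken over integer $L$ and $C$, so it is meagre, and its complement is nonempty by Baire's theorem.

The same calculation with $\lambda=1$ and $K=\lfloor1/(5\epsilon)\rfloor$ gives (3). ∎

### C.3 Universality

We represent real numbers modulo 20 by a closed path along the edges of $[0,1]^{10}$. For $i=0,\dots,9$, let $\omega_i$ be the indicator function of $[i+\frac12,i+\frac{21}2)+20\mathbb Z$. Put $\Gamma(n)=(\omega_i(n))_i$ for integers $n$, and extend $\Gamma$ linearly between consecutive integers. Between $n$ and $n+1$, only the coordinate $i\equiv n\pmod{10}$ changes, and it traverses all of $[0,1]$.

**Lemma 3 (Unwrapping).** *There is a function $\Phi:[0,1]^{10}\times[0,1]^{10}\to\mathbb R$, computed by a fixed ReLU network with three hidden layers, such that*

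$$\Phi(\Gamma(\varphi'),\Gamma(\varphi))=\varphi-2\varphi'\qquad\text{whenever }|\varphi-2\varphi'|\le3.$$

*Proof.* For an integer $n$, let $D_n(u)=\|u-\Gamma(n)\|_1$. Since $\Gamma(n)$ is a vertex of the cube, $D_n$ is affine on $[0,1]^{10}$. Moreover, $D_n(\Gamma(\varphi))=\operatorname{dist}(\varphi,n+20\mathbb Z)$. The affine function $E_n=D_{n-5}-5$ takes values in $[-5,5]$, and $E_n(\Gamma(\varphi))=\varphi-n$ for $|\varphi-n|\le5$.

For $n\in\mathbb Z/20\mathbb Z$, define

$$\Psi_n(u',u)=\sigma\Big(3+E_{2n}(u)-2E_n(u')-36\,\sigma\big(D_n(u')-\tfrac12\big)\Big),$$

and let

$$\Phi=\max\Big\{\sum_{n\text{ even}}\Psi_n,\ \sum_{n\text{ odd}}\Psi_n\Big\}-3.$$

Three hidden layers suffice, because nonnegative values pass unchanged through $\sigma$ and $\max\{y,z\}=\sigma(y-z)+z$.

Let $u'=\Gamma(\varphi')$, $u=\Gamma(\varphi)$ and $\Delta=\varphi-2\varphi'\in[-3,3]$. If $D_n(u')\ge1$, then $\Psi_n=0$. Otherwise choose the representative of $n$ with $|\varphi'-n|<1$. Then $|\varphi-2n|\le5$, so $E_{2n}(u)-2E_n(u')=\Delta$. Hence $\Psi_n\le3+\Delta$, with equality if $D_n(u')\le\frac12$.

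At most one residue of each parity has $D_n(u')<1$, and some residue has $D_n(u')\le\frac12$. Therefore $\Phi=\Delta$. ∎

**Proof of Theorem 4, part 1.** Implied constants depend only on $d$ and $\beta$. The hypotheses allow us to choose

$$\max\{d/4,1/2\}<\tau<1/\beta,\qquad\eta=\min\{1/2,\,1/\beta-\tau\}.$$

Fix $f\in\mathrm{Lip}(d)$ and a number of scales $J$. For $j=1,\dots,J$, put

$$K_j=2^{j+2},\qquad p_j=c_1/\lceil2^{\eta j}\rceil.$$

All scales share the ruler with $K_*=(4d+2)K_J$. Scale $j$ will occupy mass $O(p_j)$ in each of layers $3,\dots,13$. We choose the rational constant $c_1>0$, independently of $J$, so that the total mass in each layer is at most 1.

**Layers 3 to 8.** For each scale $j$, each shift $s$ of the grid with $K=K_j$, and each $i\in\{0,\dots,9\}$, install a module of mass $p_j$ from Theorem 1. Its table assigns to each cell the bit $\omega_i(2^jf(\bar x))$, where $\bar x$ is a fixed point of that cell. Denote its last population by $P_{j,s,i}$.

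**Layers 9 and 10.** For each $(j,i)$, layer 9 has a population of mass $p_j$ that reads $d+\frac12-\sum_s\langle P_{j,s,i}\rangle$. Layer 10 has a population of mass $p_j$ of NOR gates on it. Let $u^j\in[0,1]^{10}$ be the vector of means of these ten populations in layer 10. Set $u^0=\Gamma(0)$, a constant that is absorbed into biases.

**Layers 11 to 14.** For each $j$, install the hidden layers of Lemma 3 on the input $(u^{j-1},u^j)$, replacing each neuron by a population of mass $p_j$. The output neuron sums the results with coefficients $2^{-j}$. This defines $\Theta$.

**Errors in the Last Four Layers.** Fix $x$ and a $\delta$-lesion $M$. From now on, $u^j$ denotes the means in the lesioned network.

Each read in layers 11 to 13 of scale $j$ has $O(1)$ bounded coefficients and gain $O(1/p_j)$. The exact activations of the network of Lemma 3 are bounded on its domain. Apply Lemma 1(a) to layer 11, and then to layers 12 and 13 with these exact activations as reference values. Every neuron of scale $j$ is then within $O(\delta/p_j)$ of its exact value at $(u^{j-1},u^j)$.

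The output neuron has gain $O(\max_j2^{-j}/p_j)=O(1)$, and $\sum_j2^{-j}/p_j=O(1)$ because $\eta\le1/2$. One more application of Lemma 1(a) gives

$$\Theta^M(x)=\sum_{j=1}^J2^{-j}\Phi(u^{j-1},u^j)+O(\delta).\tag{7}$$

**Surviving Scales.** We have $1/\beta\ge\max\{1,\tau+\eta\}$. So there is $c_2=c_2(d,\beta)>0$ such that

$$\delta\le c_22^{-j/\beta}$$

implies (2) for $(K_j,p_j)$, and in particular $\delta\le p_j/4$. Let $j_*$ be the largest $j\in\{1,\dots,J\}$ satisfying this inequality, or 0 if there is none. Then

$$2^{-j_*}\le2^{-J}+2(\delta/c_2)^\beta.\tag{8}$$

Fix $1\le j\le j_*$, and put $n=\lfloor2^jf(x)\rfloor$. For each shift, the chosen point $\bar x$ of the cell containing $x$ satisfies $|2^jf(\bar x)-2^jf(x)|\le1/4$. If $i\not\equiv n\pmod{10}$, then $\omega_i$ is constant on $[n-\frac14,n+\frac54]$. For such $i$, every safe shift therefore outputs $\omega_i(n)$.

At least $d+1$ shifts are safe, and the others output values in $[0,1]$. Hence $\sum_s\langle P_{j,s,i}\rangle$ is at least $d+1$ if $\omega_i(n)=1$, and at most $d$ otherwise. The read in layer 9 has error at most $\delta/p_j\le1/4$, so Lemma 1(b) gives $u_i^j=\omega_i(n)$.

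The one remaining coordinate of $u^j$ lies in $[0,1]$. Consequently $u^j=\Gamma(\varphi_j)$ for some $\varphi_j\in[n,n+1]$, and

$$|\varphi_j-2^jf(x)|\le1.$$

Since $|f|\le1$, this also holds for $j=0$ with $\varphi_0=0$.

**Telescoping.** It follows that $|\varphi_j-2\varphi_{j-1}|\le3$ for $1\le j\le j_*$. By Lemma 3,

$$\sum_{j=1}^{j_*}2^{-j}\Phi(u^{j-1},u^j)=\sum_{j=1}^{j_*}\big(2^{-j}\varphi_j-2^{-(j-1)}\varphi_{j-1}\big)=2^{-j_*}\varphi_{j_*},$$

which is within $2^{-j_*}$ of $f(x)$. Since $\Phi$ is bounded, the scales $j>j_*$ contribute $O(2^{-j_*})$ to (7). Together with (8) and $\delta\le\delta^\beta$, this gives

$$\|\Theta^M-f\|_\infty=O(2^{-J}+\delta^\beta).$$

The implied constant is independent of $f$, $J$, $\delta$ and $M$. Choosing $J$ large enough proves (1). ∎
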